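# SHARP GROWTH RATES OF REACTION WHEEL SPEEDS UNDER HEALTH-ADAPTIVE TORQUE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive attitude controller can estimate the health of redundant reaction wheels and use the estimate to distribute torque. We show that this can drive the wheel speeds to infinity while the tracking error, torques and total momentum stay bounded, and we determine how fast. The setting is the integral concurrent learning controller of Riano-Rios, Nehma and Tiwari, with constant positive health, four spin axes in general position, and no friction or null-space speed feedback. Without disturbances, an unbounded nondecreasing function $F$ is an attainable lower growth rate if and only if $\int_1^\infty F(t)^2t^{-2}dt<\infty$. The examples use zero total momentum and arbitrarily small maneuvers that never activate the learning term. With that term active, a suitable small periodic maneuver and a zero-mean disturbance of arbitrarily small size $\epsilon$ produce growth of exact order $\epsilon t$. For four wheels, every smooth memoryless linear allocator has this second defect at some health vector, unless its range is independent of the estimate.

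## Introduction

A Reaction Wheel (RW) can control the attitude of a spacecraft only while its speed stays below a limit. In an array of more than three wheels, conservation of angular momentum constrains three combinations of the speeds. The others lie in the null space of the array, and can grow without affecting the attitude until a wheel saturates. Momentum envelopes and wheel speed management are therefore standard parts of array design [1, 2].

Fault-tolerant controllers often weight the torque distribution by the effectiveness of each actuator [3]. Concurrent learning [4] and Integral Concurrent Learning (ICL) [5] can identify such parameters from recorded data under a Finite Excitation (FE) condition. Reference 6 combines the two ideas by placing an ICL estimate of RW health inside a pseudo-inverse. It establishes asymptotic tracking, followed by exponential convergence of all errors once the FE condition holds. Its first proof also asserts that the wheel speeds are bounded, and its conclusion proposes robustness to additive disturbances as a next step. Reference 7 tests the controller on hardware. Reference 8 proves local exponential convergence for a related multirotor design, in which the allocated inputs are not integrated by the actuators.

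Pseudo-inverse control of a redundant manipulator is known not to return the joints to their starting point after a closed path [9]. Reference 10 characterizes repeatability by an integrability condition, and Reference 11 proves repeatability of minimum-norm rate allocation for signed-quadratic actuators. The examples below borrow the idea of rectifying oscillations at related frequencies [12, 13], and the proofs use passivity and averaging arguments from adaptive control [14]. However, these works do not determine the drift in an adaptive loop. The path of the health estimate cannot be prescribed, and without disturbances its rate is square integrable.

This paper determines how far the guarantees of Reference 6 extend to the wheel speeds, under Assumptions 1 and 2 below.

- Without disturbances, Theorems 1 and 2 give an exact integral test for growth. For example, growth at least of order $\sqrt t/(\log t)^c$ can occur exactly when $c>1/2$. The boundedness assertion therefore fails when the FE threshold is not reached.
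- With the learning term active, Theorem 3 gives linear growth under an arbitrarily small zero-mean disturbance. The proposed robustness extension cannot include the wheel speeds unless the allocation is changed.
- For four wheels, Theorem 4 shows that a smooth memoryless linear allocator avoids this only if its range is constant. The same holds for the weighted pseudo-inverses defined below, with any number of wheels.

We are not aware of earlier growth bounds for this effect.

The next two sections give the model, the controller and the reference motion. The growth analysis follows, and the paper ends with an example and conclusions.

## Spacecraft Attitude Dynamics

### Equations of Motion

Consider a spacecraft with inertia $J$, body rate $\omega$, body-to-inertial rotation $R$, and $N\ge4$ wheels. The wheels have spin inertia $J_{RW}>0$, speeds $\Omega\in\mathbb R^N$ and spin axes $G=[g_1,\dots,g_N]$. The motion obeys

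$$J\dot\omega=-\omega\times H+G\Phi u+d,\qquad J_{RW}\dot\Omega=-\Phi u,\qquad \dot R=R\omega^\times, \tag{1}$$

where $u$ is the commanded torque, $d$ is an external torque, and $\Phi=\mathrm{diag}(\theta)$ is the health matrix. The wheel momentum $h$ and total momentum $H$ satisfy

$$h=J_{RW}G\Omega,\qquad H=J\omega+h,\qquad \tfrac{d}{dt}(RH)=Rd. \tag{2}$$

Reference 6 writes $J_{RW}\dot\Omega=-u$. We include the factor $\Phi$ so that angular momentum is conserved. The models coincide when all wheels are healthy, a case covered by Theorems 2 and 3.

**Assumption 1.** Any three of $g_1,\dots,g_4$ are linearly independent.

Both arrays in Reference 6 have this property. Fix $n\in\ker G$ with $n_i\ne0$ for $i\le4$ and $n_i=0$ for $i>4$.

**Assumption 2.** The health vector $\theta$ is constant and lies in the interior of a box $\Theta=[\underline\theta,\bar\theta]^N$ with $\underline\theta>0$. The initial estimate lies in $\Theta$.

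## Controller and Reference Design

### Controller Structure

Let $R_d$ and $\omega_d$ be the desired attitude and rate. Let $\sigma$ be the Modified Rodrigues Parameters of the error $\tilde R=R^TR_d$, and put $\tilde\omega=\omega-\tilde R\omega_d$. Then $\dot\sigma=\frac14B\tilde\omega$, where

$$B=(1-|\sigma|^2)I+2\sigma^\times+2\sigma\sigma^T,\qquad B^TB=(1+|\sigma|^2)^2I.$$

With $r=\dot\sigma+\alpha\sigma$, the torque requested in Reference 6 is

$$u_d=\omega\times H+J\tilde R\dot\omega_d-J\tilde\omega^\times\tilde R\omega_d-4JB^{-1}\left[\tfrac14\dot B\tilde\omega+\alpha\dot\sigma+Kr+\beta\sigma\right], \tag{3}$$

where $\alpha$ and $K$ are symmetric positive definite and $\beta>0$.

Let $\hat\theta$ be the health estimate, $\hat\Phi=\mathrm{diag}(\hat\theta)$ and $\tilde\theta=\theta-\hat\theta$. An *allocator* is a smooth map $A:\Theta\to\mathbb R^{N\times3}$ with $G\hat\Phi A(\hat\theta)=I$, and the command is $u=A(\hat\theta)u_d$. An allocator is *weighted* if

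$$A=WG^T(G\hat\Phi WG^T)^{-1},\qquad W=\mathrm{diag}\big(w(\hat\theta_1),\dots,w(\hat\theta_N)\big), \tag{4}$$

for a smooth positive function $w$. The choice $w(s)=s$ gives the pseudo-inverse $(G\hat\Phi)^\dagger$ of Reference 6.

Put $Y=G\,\mathrm{diag}(u)$, $P=\frac14J^{-1}$ and $p=PB^Tr$. In its analysis form, the adaptation law is

$$\dot{\hat\theta}=\mathrm{proj}\left\{\Gamma Y^Tp+\chi K_1\Gamma(M\tilde\theta+\mu)\right\},\qquad M=\sum_{j=1}^{N_s}\mathcal Y_j^T\mathcal Y_j. \tag{5}$$

Here $\Gamma=\mathrm{diag}(\gamma_i)>0$, $K_1>0$ is a scalar, and $\mathrm{proj}$ is the componentwise projection that keeps $\hat\theta$ in $\Theta$. Each record $\mathcal Y_j$ is the integral of $Y$ over a past window of length $\Delta t$, with $N_s$ and $\Delta t$ fixed. The vector $\mu$ collects errors in the recorded data, and vanishes for exact, disturbance-free records.

As in the simulations of Reference 6, the switch $\chi$ changes from $0$ to $1$ at the first time $T\le\infty$ at which $\lambda_{\min}(M)\ge\bar\lambda$, for a given $\bar\lambda>0$. Records may be selected in any way before $T$ and are kept afterwards.

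The tracking errors obey

$$\dot\sigma=r-\alpha\sigma,\qquad \dot r=-Kr-\beta\sigma+BP(Y\tilde\theta+d). \tag{6}$$

Let $\eta=(\sigma,r,\tilde\theta)$ and $V=\frac12\big(\beta|\sigma|^2+|r|^2+\tilde\theta^T\Gamma^{-1}\tilde\theta\big)$. Equations 5 and 6 give

$$\dot V\le-r^TKr-\beta\sigma^T\alpha\sigma-\chi K_1\tilde\theta^T(M\tilde\theta+\mu)+p^Td. \tag{7}$$

### Null-Space Momentum

Define $L=\Phi A(G\Phi A)^{-1}$. This matrix exists for $\hat\theta$ near $\theta$. For a weighted allocator it equals $\Phi WG^T(G\Phi WG^T)^{-1}$ and exists on all of $\Theta$. Since $\dot h=-G\Phi Au_d$, we have $J_{RW}\dot\Omega=L\dot h$. Hence the null-space momentum $\Xi$ satisfies

$$\Xi:=J_{RW}\Omega-Lh\in\ker G,\qquad \dot\Xi=-\dot Lh. \tag{8}$$

Thus $\Xi$ changes only when the estimate moves while the wheels hold momentum.

Fix an interior point $\theta^*\in\Theta$, and let an asterisk denote evaluation there. Fix $\nu>0$, $\tau\in\mathbb R^3$, and $\ell\in\mathbb R^N$ with $\ell^T\Phi^*A^*=0$. Define

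$$q(t)=\cos\nu t,\qquad Y_0=G\,\mathrm{diag}(A^*\tau),\qquad k_j=\ell^T\Phi^*\,\partial_jA(\theta^*)\,\tau,\qquad m=Y_0\Gamma k. \tag{9}$$

Below, $\delta\in(0,1]$ is a small parameter. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the spacecraft, the controller and the fixed design data. They do not depend on $\delta$, on time, or on the solution.

**Lemma 1.** If $\theta-\theta^*$, $\tilde\theta$ and $h+q\tau$ are $O(\delta)$, then

$$\ell^T\dot\Xi=q\,k^T\dot{\hat\theta}+O\big(\delta|\dot{\hat\theta}|\big). \tag{10}$$

**Proof.** At $\theta=\hat\theta=\theta^*$ we have $G\Phi A=I$ and $\ell^T\Phi A=0$. Therefore $\ell^T\partial L/\partial\hat\theta_j=\ell^T\Phi^*\partial_jA(\theta^*)$ at that point. Since $L$ is smooth in $(\theta,\hat\theta)$, Eq. 8 gives the claim. ∎

### Reference Development

In this subsection the allocator is weighted. Write $w_i=w(\theta_i^*)$ and $w_i'=w'(\theta_i^*)$. Take $\ell=(\Phi^*W^*)^{-1}n$, and parameterize $\tau=G\Phi^*W^*G^Tv$ by $v\in\mathbb R^3$. With $y_i=g_i^Tv$, Eq. 9 and $Gn=0$ give

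$$Y_0=G\,\mathrm{diag}(w_iy_i),\qquad k_i=\frac{n_iw_i'y_i}{w_i},\qquad m=\sum_{i\le4}n_i\gamma_iw_i'y_i^2\,g_i. \tag{11}$$

For $b\in\mathbb R^3$, put $Y_b=G\,\mathrm{diag}(A^*b)$.

**Lemma 2.** Suppose $w_i'\neq0$ for $i\le4$. There exist an arbitrarily small $v$ and vectors $b\in\mathbb R^3$, $\vartheta\in\mathbb R^N$ such that

$$\operatorname{rank}Y_0=3,\qquad Y_0\vartheta=0,\qquad Y_b\vartheta=m\ne0.$$

**Proof.** The cubic form $v^Tm=\sum_{i\le4} n_i\gamma_iw_i'y_i^3$ is odd, so it vanishes on a line in every plane through the origin. It therefore vanishes on infinitely many lines.

Only finitely many of these lines have $m=0$. Indeed, $m=0$ forces the four numbers $\gamma_iw_i'y_i^2$ to be equal, which determines $(y_1,\dots,y_4)$ up to scale and signs.

Only finitely many lie in a plane $y_i=0$ with $i\le4$. On such a plane the other three linear forms are pairwise non-proportional, by Assumption 1. Their cubes are linearly independent, so the cubic does not vanish identically there.

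Choose $v\ne0$, of any length, on one of the remaining lines. Then $v^Tm=0$, $m\ne0$ and $y_1y_2y_3y_4\ne0$, so $Y_0$ has rank three. Put $\vartheta_i=n_i/(w_iy_i)$ for $i\le4$ and $\vartheta_i=0$ otherwise. Then $Y_0\vartheta=Gn=0$.

For $b=G\Phi^*W^*G^Tv_b$ we have

$$Y_b\vartheta=Sv_b,\qquad S=\sum_{i\le4}\frac{n_i}{y_i}g_ig_i^T.$$

Now $Sv_b=0$ exactly when the four ratios $g_i^Tv_b/y_i$ are equal, that is, when $v_b\in\mathbb Rv$. The symmetric matrix $S$ thus has range $v^\perp$, which contains $m$. ∎

Let $a=J^{-1}\tau$, with $v$ small enough that $|a|/\nu<\pi/2$. The reference is a single-axis *scan* $R_0$ with a superimposed *wobble* of envelope $\epsilon(t)$:

$$R_0(t)=\exp\!\big(\nu^{-1}\sin(\nu t)\,a^\times\big),\qquad R_d(t)=R_0(t)\exp\!\big(\epsilon(t)\,\xi(t)^\times\big), \tag{12}$$

$$\xi(t)=R_0(t)^T\int_0^tR_0(s)\left(\tfrac12q(s)^2J^{-1}b+b_0\right)ds.$$

Let $\langle\cdot\rangle$ denote the mean over the period $2\pi/\nu$. The scan angle is less than $\pi/2$, so $\langle R_0\rangle$ has a positive definite symmetric part and is invertible. Choose the constant $b_0$ so that the integrand has zero mean. Then $\xi$ is periodic, and $\dot\xi+qa\times\xi=\frac12q^2J^{-1}b+b_0$.

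A smooth envelope is *admissible* on $[0,T_0)$, where $T_0\le\infty$, if

$$0\le\epsilon\le\delta,\qquad |\dot\epsilon|\le\delta\epsilon,\qquad |\ddot\epsilon|\le\delta\epsilon,\qquad \int_0^{T_0}\epsilon^2dt\le\delta^2.$$

Differentiating Eq. 12 gives $\omega_d=qa+\epsilon(\dot\xi+qa\times\xi)$ plus a remainder. The remainder and its derivative are $O(\epsilon^2+|\dot\epsilon|+|\ddot\epsilon|)$. Hence, uniformly over admissible envelopes,

$$J\omega_d=q\tau+O(\epsilon),\qquad J\dot\omega_d=\dot q\,\tau+\epsilon\,q\dot q\,b+O(\delta\epsilon). \tag{13}$$

## Growth Analysis

The analysis is divided into four theorems, all under Assumptions 1 and 2. The first two treat the disturbance-free system, and the last two allow disturbances. We use the inequalities of Hardy and Hilbert [15]: for $f\in L^2(0,\infty)$,

$$\Big\|\frac1t\int_0^tf(s)\,ds\Big\|_2\le2\|f\|_2,\qquad \Big\|\int_0^\infty\frac{f(s)}{t+s}\,ds\Big\|_2\le\pi\|f\|_2.$$

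**Theorem 1.** Let the allocator be weighted, let $d=0$ and $\mu=0$, and let $\omega_d$ and $\dot\omega_d$ be bounded. Then $u$ and $h$ are bounded, $\sigma,r\to0$, and

$$|\Xi(t)-\Xi(0)|\le C|\eta(0)|\Big(1+\sqrt{\min(t,T)}\Big), \tag{14}$$

where $C$ also depends on upper bounds for $|\eta(0)|$, $|H(0)|$, $|\omega_d|$ and $|\dot\omega_d|$. Moreover, $\Omega_{\max}(t)=\max_{s\le t}|\Omega(s)|$ satisfies

$$\int_1^\infty\frac{\Omega_{\max}(t)^2}{t^2}\,dt<\infty. \tag{15}$$

In particular, $|\Omega(t)|=o(\sqrt t)$.

**Proof.** Equation 7 bounds $\sup|\eta|$, $\|r\|_2$ and $\|\sigma\|_2$ by $C|\eta(0)|$. Thus $\omega$ is bounded. Since $|H|$ is constant, $h$, $u_d$, $u$, $Y$ and $M$ are bounded. By Eq. 6, so are $\dot\sigma$ and $\dot r$, and Barbalat's lemma gives $\sigma,r\to0$.

For $t<T$, Eq. 5 gives $|\dot{\hat\theta}|\le C|r|$. For $t\ge T$, Eq. 7 gives exponential decay, so $|\dot{\hat\theta}|\le C|\eta(0)|e^{-\lambda(t-T)}$ for some $\lambda>0$. Equation 8 gives $|\dot\Xi|\le C|\dot{\hat\theta}|$.

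The Cauchy–Schwarz inequality now yields Eq. 14. Since $Lh$ is bounded and $\dot{\hat\theta}\in L^2$, Hardy's inequality yields Eq. 15. Finally, $\Omega_{\max}(t)^2/t\le\int_t^\infty\Omega_{\max}(s)^2s^{-2}ds\to0$. ∎

The matching lower bound requires two facts about linear systems.

**Lemma 3.** Suppose the transition matrix of $\mathcal A(t)$ has norm at most $Ce^{-3\lambda(t-s)}$ for $t\ge s$, where $\lambda>0$. Let $\epsilon\ge0$ and $|\dot\epsilon|\le\delta\epsilon$. If

$$|\dot x-\mathcal Ax|\le C\delta|x|+c_1e^{-\lambda t}+c_2\epsilon,$$

then, for small $\delta$, $|x(t)|=O\big((|x(0)|+c_1)e^{-\lambda t}+c_2\epsilon(t)\big)$.

**Proof.** Variation of constants and Gronwall's inequality absorb the term $C\delta|x|$, leaving a convolution with kernel $Ce^{-2\lambda(t-s)}$. The claim follows from $\epsilon(s)\le\epsilon(t)e^{\delta(t-s)}$ for $s\le t$. ∎

With the data of Lemma 2, put $Q=Y_0\Gamma Y_0^T>0$. Write $\dot x=\mathcal A(t)x+\mathcal B\phi$, with $x=(\sigma,r,z)\in\mathbb R^9$, for the periodic system

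$$\dot\sigma=r-\alpha\sigma,\qquad \dot r=-Kr-\beta\sigma+P(\dot q\,Qz+\phi),\qquad \dot z=-\dot q\,Pr. \tag{16}$$

Note that $\mathcal B^Tx=Pr$.

**Lemma 4.** The system in Eq. 16 is exponentially stable. Let $X(t)f$ be its periodic response to $\phi=q\dot qf$, and put $\mathcal H=\langle q\dot q\,\mathcal B^TX\rangle$. Then $f^T\mathcal Hf>0$ for every nonzero $f\in\mathbb R^3$.

**Proof.** The function $U=\frac12(\beta|\sigma|^2+|r|^2+z^TQz)$ satisfies

$$\dot U=-r^TKr-\beta\sigma^T\alpha\sigma+\phi^TPr.$$

Suppose that $\sigma$ and $r$ vanish over a full period. Then $z$ is constant and $\dot q(Qz+qf)=0$, which forces $f=0$ and $z=0$.

For $f=0$, it follows that $U$ decreases strictly over one period along every nonzero solution. The period map is thus a contraction in the norm $\sqrt U$. For $f\ne0$, averaging $\dot U$ along the periodic response gives $f^T\mathcal Hf=\langle r^TKr+\beta\sigma^T\alpha\sigma\rangle>0$. ∎

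Let $\Pi=I-\Gamma Y_0^TQ^{-1}Y_0$, which is a projection onto $\ker Y_0$. Define the row vector

$$\Lambda=m^T\mathcal H\,Y_b\,\Pi. \tag{17}$$

Lemmas 2 and 4 give $\Lambda\vartheta=m^T\mathcal Hm>0$. Hence $\Lambda\neq0$ for every choice of gains and every scan frequency.

**Theorem 2.** Let the allocator be weighted, with $w'(\theta_i^*)\ne0$ for $i\le4$, and let $d=0$ and $\mu=0$. Given an angle $\psi\in(0,\pi)$, choose the scan with $|a|/\nu<\psi/2$. For every $c_0>0$ there exist $\delta,c>0$ such that the following statements hold for all health vectors and initial conditions satisfying

$$|\theta-\theta^*|\le\delta,\qquad H(0)=0,\qquad 0<|\eta(0)|\le\delta,\qquad |\Lambda\tilde\theta(0)|\ge c_0|\eta(0)|. \tag{18}$$

(a) Let $F:[1,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $\int_1^\infty F^2t^{-2}dt<\infty$. There is a reference for which $T=\infty$, the tracking errors converge to zero, and

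$$\liminf_{t\to\infty}\frac{|\Omega(t)|}{F(t)}>0.$$

(b) For every finite $T_0\ge1$ there is a reference for which $T\ge T_0$ and

$$|\Xi(T_0)-\Xi(0)|\ge|\eta(0)|\big(c\sqrt{T_0}-C\big).$$

Each reference serves all the data in Eq. 18. The references are smooth, stay within the angle $\psi$ of a fixed attitude, and have uniformly bounded $\omega_d$ and $\dot\omega_d$.

**Proof.** Use Eq. 12 with any envelope that is admissible on $[0,T_0)$, and put $\rho=|\eta(0)|$. We first show that, for small $\delta$ and $t<T_0$,

$$\ell^T\big(\Xi(t)-\Xi(0)\big)=\Lambda\tilde\theta(0)\int_0^t\epsilon\,ds+O\Big(\rho+\delta\rho\int_0^t\epsilon\,ds\Big). \tag{19}$$

The constants will not depend on the envelope or on $T_0$.

*Step 1: the learning term stays off.* By Eq. 7, $|\eta|\le C\rho\le C\delta$, so the projection is inactive. Since $H\equiv0$, Eqs. 3 and 13 give

$$u_d=\dot q\,\tau+\epsilon\,q\dot q\,b+O(\delta\epsilon+|\sigma|+|r|),\qquad h=-J\omega=-q\tau+O(\delta). \tag{20}$$

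Thus $Y=\dot qY_0+O(\delta)$, and $Y\vartheta=O(\delta)$. Every selection of records therefore has $\vartheta^TM\vartheta=O(\delta^2)$. For small $\delta$ this gives $\lambda_{\min}(M)<\bar\lambda$, and so $T\ge T_0$.

*Step 2: the errors excited by the scan.* Define the following functions of $\hat\theta$, where $DE$ is the Jacobian of $E$:

$$\hat Y=G\,\mathrm{diag}\big(A(\hat\theta)\tau\big),\qquad E=\hat Y\,(\theta-\hat\theta),\qquad Z=\Gamma\hat Y^T,\qquad \hat Q=-(DE)Z.$$

We have $\hat Y=Y_0+O(\delta)$ and $DE=-Y_0+O(\delta)$, so $\hat Q=Q+O(\delta)$ is invertible. Put $z=Q^{-1}E$ and $x=(\sigma,r,z)$, and note that $|x|\le C\rho$. Equations 5 and 20 give

$$\dot{\hat\theta}=\dot q\,Zp+O\big(|x|(\epsilon+|x|)\big), \tag{21}$$

$$Y\tilde\theta=\dot q\,Qz+\epsilon\,q\dot q\,Y_b\tilde\theta+O(\delta|x|+\delta\rho\epsilon).$$

Since $B=I+O(\delta)$, Eq. 21 implies $\dot z=-\dot qPr+O(\delta|x|)$. Together with Eq. 6, this yields

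$$\dot x=\mathcal Ax+\epsilon\,q\dot q\,\mathcal BY_b\tilde\theta+O(\delta|x|+\delta\rho\epsilon). \tag{22}$$

By Lemmas 3 and 4,

$$|x(t)|\le C\rho\big(e^{-\lambda t}+\epsilon(t)\big). \tag{23}$$

*Step 3: the rest of the estimation error persists.* Put $\zeta=\tilde\theta-Z\hat Q^{-1}E$. Then

$$\dot\zeta=-\big(I+Z\hat Q^{-1}DE\big)\dot{\hat\theta}+O\big(|E|\,|\dot{\hat\theta}|\big).$$

The matrix in parentheses annihilates $Z$, by the definition of $\hat Q$. It therefore removes the leading term of Eq. 21 exactly, and

$$|\dot\zeta|\le C|x|(\epsilon+|x|).$$

On $[0,T_0)$, the $L^2$ norms of $x$ and $\epsilon$ are at most $C\rho$ and $\delta$. The total change in $\zeta$ is thus $O(\delta\rho)$. Since $\zeta(0)=\Pi\tilde\theta(0)+O(\delta\rho)$, we obtain

$$\tilde\theta(t)=\Pi\tilde\theta(0)+O(\delta\rho+|x(t)|). \tag{24}$$

*Step 4: the drift.* Put $f=Y_b\Pi\tilde\theta(0)=O(\rho)$. By Eqs. 22–24 and $|\dot\epsilon|\le\delta\epsilon$, the difference $x-\epsilon Xf$ solves the unforced Eq. 16 up to an error $O\big(\delta\rho(e^{-\lambda t}+\epsilon)\big)$. Lemma 3 gives

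$$x=\epsilon Xf+O(\rho e^{-\lambda t}+\delta\rho\epsilon).$$

By Eq. 21, $k^T\dot{\hat\theta}=\dot q\,m^TPr+O(\delta|x|)$. Lemma 1 then yields

$$\ell^T\dot\Xi=\epsilon\,q\dot q\,m^T\mathcal B^TXf+O(\rho e^{-\lambda t}+\delta\rho\epsilon).$$

The periodic factor that multiplies $\epsilon$ has mean $m^T\mathcal Hf=\Lambda\tilde\theta(0)$. Its zero-mean part has a primitive of size $O(\rho)$. After integration by parts, that part contributes $O(\rho\delta+\rho\int_0^t|\dot\epsilon|\,ds)$. This proves Eq. 19.

Reduce $\delta$ so that $C\delta\le c_0/2$. Equations 18 and 19 give

$$\big|\ell^T(\Xi(t)-\Xi(0))\big|\ge\rho\Big(\frac{c_0}{2}\int_0^t\epsilon\,ds-C\Big). \tag{25}$$

*Step 5: the envelopes.* For (b), take $\epsilon\equiv\delta/\sqrt{T_0}$ and let $t\to T_0$ in Eq. 25.

For (a), put $t_0=3/\delta$ and

$$\epsilon(t)=c_F\int_1^\infty\frac{F(s)}{(t+t_0+s)^2}\,ds.$$

This function is finite, smooth and decreasing. It satisfies $|\dot\epsilon|\le2\epsilon/t_0$ and $|\ddot\epsilon|\le6\epsilon/t_0^2$. The integrand is at most $(F(s)/s)/(t+s)$, so Hilbert's inequality gives $\epsilon\in L^2$. Hence $\epsilon$ is admissible on $[0,\infty)$ for small $c_F>0$. For $t\ge t_0$,

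$$\int_0^t\epsilon\,ds\ge t\,\epsilon(t)\ge c_F\,tF(t)\int_t^\infty\frac{ds}{(t+t_0+s)^2}\ge\frac{c_F}{3}F(t).$$

Since $J_{RW}\Omega=\Xi+Lh$ with $Lh$ bounded, Eq. 25 gives the stated growth. Convergence of the tracking errors follows from Theorem 1. ∎

Theorems 1 and 2 together give the integral test. For an unbounded nondecreasing $F$, a disturbance-free solution with bounded $\omega_d,\dot\omega_d$ and $\liminf|\Omega|/F>0$ exists if and only if $\int_1^\infty F^2t^{-2}dt<\infty$. Part (b) shows that the square root in Eq. 14 is also sharp.

The next theorem concerns the system after the FE condition has been met. Time is reset so that $\chi=1$ for $t\ge0$.

**Theorem 3.** Consider any allocator and any health vector $\theta=\theta^*$ for which $m\ne0$ in Eq. 9, for some $\ell$ and $\tau$. For the pseudo-inverse, Lemma 2 shows that this holds at every interior $\theta$. Fix $M>0$ and $\bar\mu\ge0$.

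For all but finitely many $\nu>0$, and then all sufficiently small $\kappa>0$, there exist $\mathsf d\in\mathbb C^3$ and $\delta,c,C>0$ with the following property. Let the reference and the inertial-frame disturbance be

$$R_d=\exp\!\big(\kappa\nu^{-1}\sin(\nu t)\,(J^{-1}\tau)^\times\big),\qquad Rd=\epsilon\,\mathrm{Re}\big(\mathsf d\,e^{2\mathrm i\nu t}\big),$$

with constant $\epsilon\in(0,\delta]$. Suppose that $|\eta(0)|\le\delta$, $|H(0)|\le\delta$ and $|\mu|\le\bar\mu\epsilon$. Then $H$, $h$ and $u$ are bounded and $\limsup|\eta|\le C\epsilon$, but

$$c\,\epsilon\le\liminf_{t\to\infty}\frac{|\Omega(t)|}{t}\le\limsup_{t\to\infty}\frac{|\Omega(t)|}{t}\le C\epsilon. \tag{26}$$

**Proof.** By Eq. 2, $RH$ is periodic and $|H|\le C\delta$. For $|\eta|\le1$, Eq. 7 gives $\dot V\le-c'|\eta|^2+C\epsilon|\eta|$ with $c'>0$. Hence $|\eta|\le C\delta$ for all time, and $\limsup|\eta|\le C\epsilon$. The projection is inactive, $h=-\kappa q\tau+O(\delta)$, and $u=\kappa\dot qA^*\tau+O(\delta)$. The upper bound in Eq. 26 follows from

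$$|\dot\Xi|\le C|\dot{\hat\theta}|\le C(|\eta|+\epsilon).$$

Up to an error $O(\delta|\eta|+\delta\epsilon)$, the closed loop is the linear periodic system

$$\begin{aligned}
\dot\sigma&=r-\alpha\sigma,\\
\dot r&=-Kr-\beta\sigma+\kappa\dot q\,PY_0\tilde\theta+\epsilon PR_d^T\,\mathrm{Re}(\mathsf d\,e^{2\mathrm i\nu t}),\\
\dot{\tilde\theta}&=-\kappa\dot q\,\Gamma Y_0^TPr-K_1\Gamma(M\tilde\theta+\mu).
\end{aligned} \tag{27}$$

Its unforced part has $V$ as a strict Lyapunov function for every $\kappa$, including zero. Write the last component of its periodic solution as $\epsilon\tilde\theta_d+\tilde\theta_\mu$, where the two terms are the responses to the disturbance and to $\mu$. Lemma 3, applied to the difference from the periodic solution, gives

$$\tilde\theta=\epsilon\tilde\theta_d+\tilde\theta_\mu+O(\delta e^{-\lambda t}+\delta\epsilon).$$

When $\mathsf d=0$, Eq. 27 is invariant under a time shift of $\pi/\nu$ combined with $(\sigma,r)\mapsto(-\sigma,-r)$. By uniqueness, $\tilde\theta_\mu$ has period $\pi/\nu$, so $\langle\dot q\,k^T\tilde\theta_\mu\rangle=0$. Applying Lemma 1 with $\kappa\tau$ in place of $\tau$, and integrating by parts, we get

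$$\ell^T\big(\Xi(t)-\Xi(0)\big)=\epsilon t\,\big(c_\kappa+O(\delta)\big)+O(1),\qquad c_\kappa=\kappa\langle\dot q\,k^T\tilde\theta_d\rangle. \tag{28}$$

It remains to make $c_\kappa$ nonzero. For $\mathsf p\in\mathbb C^3$, choose

$$\mathsf d=P^{-1}\big[2\mathrm i\nu I+K+\beta(2\mathrm i\nu I+\alpha)^{-1}\big]P^{-1}\mathsf p.$$

At $\kappa=0$, the periodic response to the disturbance, divided by $\epsilon$, has $Pr=\mathrm{Re}(\mathsf pe^{2\mathrm i\nu t})$ and $\tilde\theta_d=0$. This response is smooth in $\kappa$. Hence $\tilde\theta_d=\kappa\varrho+O(\kappa^2)$, where $\varrho$ is the periodic solution of

$$\dot\varrho=-K_1\Gamma M\varrho-\Gamma Y_0^T\,\mathrm{Re}\Big(\tfrac{\mathrm i\nu}{2}\,\mathsf p\,\big(e^{3\mathrm i\nu t}-e^{\mathrm i\nu t}\big)\Big).$$

Only the component at frequency $\nu$ correlates with $\dot q=\mathrm{Re}(\mathrm i\nu e^{\mathrm i\nu t})$. Therefore

$$c_\kappa=\frac{\kappa^2\nu^2}{4}\,\mathrm{Re}\big(\mathcal M(\nu)\mathsf p\big)+O(\kappa^3),\qquad \mathcal M(\nu)=k^T(\mathrm i\nu I+K_1\Gamma M)^{-1}\Gamma Y_0^T.$$

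The row $\mathcal M$ is rational in $\nu$, and $\mathrm i\nu\mathcal M(\nu)\to m^T\ne0$ as $\nu\to\infty$. It thus vanishes for only finitely many $\nu$. For any other $\nu$, let $\mathsf p$ be the conjugate transpose of $\mathcal M(\nu)$. Then $c_\kappa>0$ for all small $\kappa>0$. Choosing $\delta$ small relative to $c_\kappa$ in Eq. 28 proves the lower bound. ∎

The last theorem asks whether a different allocator removes the effect.

**Theorem 4.** Suppose that either $N=4$ and the allocator is arbitrary, or $N\ge4$ and the allocator is weighted. Exactly one of the following holds.

(i) The range of $A(\hat\theta)$ is independent of $\hat\theta$. In this case every solution satisfies

$$J_{RW}\big(\Omega(t)-\Omega(0)\big)=\Phi A(\theta)\big(h(t)-h(0)\big),$$

so the wheel speeds are bounded whenever $h$ is bounded.

(ii) Theorem 3 applies at some interior health vector.

A weighted allocator satisfies (i) if and only if $w$ is constant on $[\underline\theta,\bar\theta]$.

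**Proof.** If the range is constant, then $u$ always lies in the range of $A(\theta)$. Since $G\Phi A(\theta)=I$, this means $u=A(\theta)G\Phi u=-A(\theta)\dot h$. Integration gives the identity in (i), which is incompatible with the conclusion of Theorem 3.

Let the allocator be weighted. If $w$ is constant, the range of $A$ is that of $G^T$. Otherwise, take all entries of $\theta^*$ equal to an interior point at which $w'\ne0$. Lemma 2 then gives (ii).

Now let $N=4$, and suppose the range is not constant. The smooth map $\theta\mapsto\operatorname{range}A(\theta)$ has a nonzero derivative on a nonempty open set. No row of $A$ vanishes on an open part of this set, because the range there would be a fixed coordinate hyperplane. Choose $\theta^*$ in the set such that all four rows of $A^*$ are nonzero.

Let $\ell$ span the left kernel of $\Phi^*A^*$. Since the range has a nonzero derivative at $\theta^*$, the linear map $\tau\mapsto k(\tau)$ in Eq. 9 is not zero.

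Suppose that $m=0$ for every $\tau$, and put $u_i(\tau)=(A^*\tau)_i$. Since $m=\sum_i\gamma_iu_ik_i\,g_i$ and $\ker G=\mathbb Rn$, there is a quadratic form $\mathcal Q$ with

$$\gamma_i\,u_i(\tau)\,k_i(\tau)=n_i\,\mathcal Q(\tau),\qquad i=1,\dots,4.$$

Each linear form $u_i$ divides $\mathcal Q$, and three of them are linearly independent. Hence $\mathcal Q=0$. No $u_i$ vanishes identically, so $k\equiv0$, a contradiction. Thus $m\ne0$ for some $\tau$, which is (ii). ∎

## Example

### Four-Wheel Array

Consider the four-wheel array and inertia of Reference 6,

$$G=\frac1{\sqrt3}\begin{bmatrix}1&-1&1&-1\\1&1&-1&-1\\1&1&1&1\end{bmatrix},\qquad J=\mathrm{diag}(0.4333,\,0.7042,\,0.7042).$$

Use the pseudo-inverse, $\Gamma=\gamma I$, and $\theta^*=(1,1,1,1)^T$, with projection bounds that contain $1$ in their interior. Here $n=(1,-1,-1,1)^T$, and the cubic form in Lemma 2 is $(8\gamma/\sqrt3)\,v_1v_2v_3$. For small $\kappa>0$, the choice $v=\kappa(0,1,2)^T$ gives

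$$\tau=\frac{4\kappa}{3}\begin{bmatrix}0\\1\\2\end{bmatrix},\qquad m=\frac{16\gamma\kappa^2}{3\sqrt3}\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad b=\frac{16\gamma\kappa^3}{15}\begin{bmatrix}0\\2\\-1\end{bmatrix}.$$

The spacecraft scans about $(0,1,2)^T$. To first order, the wobble adds an angular acceleration about $(0,2,-1)^T$ at twice the scan frequency. The kernel of $Y_0$ is spanned by $(1,-1,-3,3)^T$, so $\Lambda\tilde\theta$ is a positive multiple of

$$\tilde\theta_1-\tilde\theta_2-3\tilde\theta_3+3\tilde\theta_4.$$

Start with zero tracking error and zero total momentum. For a suitable $c_0$, Eq. 18 holds if the estimate starts at nominal health and any one wheel is slightly degraded. It also holds if all wheels are healthy and one initial estimate is slightly wrong. In the second case $\Phi=I$, so Eq. 1 is exactly the model of Reference 6. In both cases, a suitably fading wobble makes the wheel speeds grow at least as fast as a multiple of $\sqrt t/\log t$, while the tracking error tends to zero.

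### Discussion

The square root comes from a difference in order. Along $\ker Y_0$, a wobble of size $\epsilon$ changes the estimation error at a rate $O(\epsilon^2)$. It also makes the estimate oscillate in step with the stored momentum, which changes $\Xi$ at a mean rate proportional to $\epsilon$. A square-integrable wobble that is not integrable can therefore accumulate unlimited wheel speed with little learning. In Theorem 3, the disturbance sustains the oscillation after learning is complete.

The results have definite limits. Theorem 2 uses zero total momentum, a fixed number of records, and a learning term that is switched on at the threshold. It makes no claim for a learning term that is always on. Complete wheel failures, bearing friction and saturation are not modeled. The constants have not been evaluated, so the theorems do not predict the time to saturation for a particular mission.

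Feedback of the null-space wheel speed, as in conventional speed management [2], lies outside the class of allocators studied here. Theorem 4 shows that, for four wheels, some departure from this class is necessary if the range of the allocator is to follow the health estimate and the speeds are to remain bounded under small disturbances.

## Conclusion

This work determined the growth of reaction wheel speeds caused by allocating torque with an adaptive health estimate, for constant positive health and no null-space speed feedback. For the pseudo-inverse without disturbances, the attainable growth rates are exactly those with $\int_1^\infty F^2t^{-2}dt<\infty$, and the worst excursion over a time $T_0$ before learning starts has order $\sqrt{T_0}$. After learning starts, a zero-mean disturbance of size $\epsilon$ can cause growth of exact order $\epsilon t$, although the tracking and estimation errors are ultimately $O(\epsilon)$. For four wheels, the only smooth memoryless linear allocators that avoid this at every health vector are those with constant range.
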